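# Sharp Network Conditions for Convergence and Consensus under Social Pressure

Claude

*Autonomous unpublished manuscript*

**Abstract.** People under social pressure may voice opinions they do not hold. In the interacting Pólya urn model of Jadbabaie et al., each agent repeatedly declares one of two opinions at random, following her neighbors' past declarations up to a private bias. For finite undirected networks, Tang et al. showed that the process approaches a set of equilibria and that two eigenvalues decide whether it approaches consensus. We study connected undirected networks that are finite or countably infinite. Call an edge *unbalanced* if the biases at its ends have product different from 1. We prove that the process converges almost surely to one deterministic equilibrium, for all initial settings and all biases with an unbalanced edge, if and only if the network is recurrent. The same equivalence holds for the eigenvalue criterion. On networks of bounded geometry, the criterion holds for all bounded, uniformly unbalanced biases if and only if the network is 6-parabolic, and in that case the process converges too. On $\mathbb Z^d$ these conditions read $d\le2$ and $d\le6$. For translation-invariant random biases with an unbalanced edge, both conclusions hold on $\mathbb Z^d$ in every dimension.

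## I. Introduction and Related Work

Models of opinion dynamics describe how local exchanges produce agreement or lasting disagreement in a population. In the classical models of DeGroot [4] and of Friedkin and Johnsen [5], agents say what they think. The *interacting Pólya urn model* of Jadbabaie, Makur, Mossel and Salhab [1] separates the two. An agent's belief is fixed and hidden, while her declarations are random and drift towards those she has heard.

The analysis in [1] concerns the complete graph. Tang, Adler, Ajorlou and Jadbabaie [2] treat finite, connected, non-bipartite undirected networks. They prove that the time-averaged declarations approach the set of equilibria, and they give an eigenvalue criterion for consensus. Their companion paper [3] studies estimation and rates of consensus. The proofs in [2] use a Lyapunov function and a Perron eigenvector, both summed over all agents, so they depend on the network being finite. We ask which property of the network the conclusions really require.

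Several results outside opinion dynamics are close to ours. On a finite network, the equilibrium equation is that of a haploid migration–selection model, for which Campbell [6] proved uniqueness of the interior equilibrium. A diffusion analogue on $\mathbb R^d$ is studied in [7]. Qin [8] proves convergence on countable networks for a different, weakly reinforced urn model.

The closest work on the role of dimension is by Rossi and Tough [9], who settle a conjecture of Berestycki and Graham [10] on the Fisher–KPP equation in Euclidean domains. They show that in dimension at most 6, positive bounded steady states are unique and their existence is decided by a principal eigenvalue. They also show that both statements can fail in dimension 7 and higher. The threshold 6 for that equation is their discovery. Their theorem does not apply here, since our process is random and its response function is concave for some agents and convex for others.

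### A. Contributions

We allow the network to be countably infinite, and prove the following. The terms are defined in Section II.

1. On a recurrent network with at least one unbalanced edge, the process converges almost surely to a single equilibrium. The limit does not depend on the initial settings, and the eigenvalue criterion holds. On every transient network, one biased agent is enough to break both conclusions.
2. On a network of bounded geometry, the criterion holds for all uniformly unbalanced biases if and only if the network is 6-parabolic. In that case the process also converges.
3. On $\mathbb Z^d$, for any $d$, both conclusions hold for translation-invariant random biases that almost surely have an unbalanced edge.

*Convergence to a single equilibrium.* Finite networks are recurrent, so Theorem 2 contains the convergence theorem of [2]. It also excludes the multiple limits and non-convergent paths that were left possible there. In the recurrent case we need no uniform bounds on degrees, weights, biases or initial settings. The main tool is a local energy inequality (Proposition 2), which replaces the Lyapunov function. It also yields a bound on the influence of distant agents that is independent of the network size (Corollary 1).

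*Sharpness of the conditions.* Theorem 3 gives necessary and sufficient conditions on each individual network. On every network of bounded geometry that is not 6-parabolic, we construct uniformly unbalanced biases for which the criterion predicts consensus on 0. Yet from the symmetric initial settings, that consensus has probability zero.

We use several standard ideas: comparison with subsolutions and supersolutions (see [10]), the construction of positive supersolutions by exhaustion (see [11]), cutoff arguments for Liouville theorems [12], and the duality between capacities and flows [13], [14].

## II. Model Description

### A. Graph Notation

Let $G=(V,E)$ be a connected undirected graph, finite or countably infinite, with self-loops allowed. Its weights are $a_{ij}=a_{ji}\ge0$, and we write $i\sim j$ when $a_{ij}>0$. We assume $0<\deg(i)=\sum_ja_{ij}<\infty$, and let $W$ have entries $w_{ij}=a_{ij}/\deg(i)$. Inequalities and limits of vectors are coordinatewise. We fix a reference agent $o$. The lattice $\mathbb Z^d$ has nearest-neighbor edges of weight 1.

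The network has *bounded geometry* if, for some $L$, each agent has at most $L$ neighbors and $1/L\le a_{ij}\le L$ whenever $i\sim j$.

**Definition 1.** For $q>1$ let $\mathcal E_q(\xi)=\sum_{i,j}a_{ij}|\xi_i-\xi_j|^q$. The network is *$q$-parabolic* if
$$\inf\{\mathcal E_q(\xi):\ \xi\text{ finitely supported},\ \xi_o=1\}=0 .$$

Truncation lets us take $0\le\xi\le1$. If the infimum is zero, connectivity forces a minimizing sequence to tend to 1 at every agent, so the choice of $o$ is irrelevant. Finite networks are $q$-parabolic for all $q$. A network is 2-parabolic if and only if the random walk with transition matrix $W$ is recurrent [15, Theorem 2.12]. The lattice $\mathbb Z^d$ is $q$-parabolic if and only if $d\le q$ [16].

### B. Bias Parameters and Declared Opinions

Agent $i$ has a bias $\gamma_i\in(0,\infty)$. She believes opinion 1 if $\gamma_i>1$ and opinion 0 if $\gamma_i<1$. We call $\gamma=(\gamma_i)$ the *profile* and set $\Gamma=\mathrm{diag}(\gamma)$. Define
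$$f(\mu,\gamma)=\frac{\gamma\mu}{1+(\gamma-1)\mu},\qquad F_i(x)=f\big((Wx)_i,\gamma_i\big),\quad x\in[0,1]^V .$$
The map $F$ preserves order and is continuous under coordinatewise limits. We also have
$$f\Big(\frac y{1+y},\gamma\Big)=\frac{\gamma y}{1+\gamma y},\qquad f(\mu,\gamma)\ge\min(1,\gamma)\,\mu.\tag{1}$$

The *initial settings* are arbitrary numbers $\beta_i(1)=b_i\in(0,1)$. Given the history up to time $t$, the declarations $\psi_{i,t+1}\in\{0,1\}$ are independent with means $p_i(t)=F_i(\beta(t))$, and
$$\beta_i(t+1)=\frac{t\beta_i(t)+\psi_{i,t+1}}{t+1}.$$
For finite $V$ this is the model of [2]. Exchanging the two opinions replaces $\beta$ by $\mathbf 1-\beta$ and $\gamma_i$ by $1/\gamma_i$. We refer to this as *symmetry*. We will use the counts and their compensators,
$$N_i(t)=t\beta_i(t),\qquad \bar N_i(t)=b_i+\sum_{\tau=1}^{t-1}p_i(\tau).$$

**Definition 2.** A profile is *unbalanced* if $\gamma_i\gamma_j\ne1$ for some $i\sim j$. It is *uniformly unbalanced* if there are $K,R\ge1$ and $\delta>0$ such that:

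- $1/K\le\gamma_i\le K$ for all $i$;
- every ball of radius $R$ contains agents $j\sim k$ with $|\log(\gamma_j\gamma_k)|\ge\delta$.

The assumptions of [2], that $G$ is not bipartite and $\Gamma\ne I$, imply that the profile is unbalanced. If the biases take only two values $\gamma$ and $1/\gamma$ with $\gamma>1$, as in [1], an edge is unbalanced exactly when its ends share a belief.

For finite $S\subset V$, let $M_S$ denote the principal submatrix of $M$ indexed by $S$. Set
$$\lambda_0=\sup_S\lambda_{\max}\big((\Gamma W)_S\big),\qquad \lambda_1=\sup_S\lambda_{\max}\big((\Gamma^{-1}W)_S\big).$$
These may be infinite. On a finite network they are the two eigenvalues used in [2].

## III. Convergence Analysis

We first confine the process between two deterministic equilibria. This step holds for every network and every profile. We then find conditions under which the two equilibria coincide.

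### A. Equilibria of the Expected Dynamics

**Definition 3.** A vector $x\in[0,1]^V$ is a *supersolution* if $F(x)\le x$, a *subsolution* if $F(x)\ge x$, and an *equilibrium* if it is both. Let
$$\beta^-=\inf\{x\ne\mathbf 0:F(x)\le x\},\qquad \beta^+=\sup\{x\ne\mathbf 1:F(x)\ge x\}.$$

A supersolution that vanishes at an agent vanishes at her neighbors, and hence everywhere. By this fact and symmetry, every equilibrium is $\mathbf 0$, $\mathbf 1$, or *interior*, meaning that it lies in $(0,1)^V$. Every interior equilibrium lies between $\beta^-$ and $\beta^+$.

**Lemma 1.**

(i) If $\lambda_0\le1$, there is $v\in(0,\infty)^V$ with $\Gamma Wv\le v$.

(ii) If $\lambda_0>1$, there are $\eta>0$ and a finitely supported nonzero $v\in[0,1]^V$ such that $F(\varepsilon v)\ge(1+\eta)\varepsilon v$ for all $\varepsilon\in[0,1]$.

*Proof.* (i) Exhaust $V$ by increasing finite connected sets $S_n\ni o$. Let $v^n$ be the Perron vector of $(\Gamma W)_{S_n}$, extended by zero and scaled so that $v^n_o=1$. Then $\Gamma Wv^n\le v^n$ on $S_n$, so $\gamma_iw_{ij}v_j^n\le v_i^n$ for $i,j\in S_n$. Apply this in both directions along a path from $o$. It shows that each coordinate of $v^n$ stays bounded away from 0 and $\infty$ for large $n$. By Fatou's lemma, a subsequential limit has the required property.

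(ii) Take a nonnegative eigenvector $v$ of some $(\Gamma W)_S$ with eigenvalue $\lambda>1$, and extend it by zero. For $i\in S$,
$$F_i(\varepsilon v)=\frac{\lambda\varepsilon v_i}{1+(\gamma_i-1)\varepsilon(Wv)_i}.$$
Choose $\eta\in(0,\lambda-1)$ and scale $v$ down sufficiently. ∎

**Proposition 1.** The vectors $\beta^-$ and $\beta^+$ are equilibria. Moreover, $\beta^-=\mathbf 0$ if and only if $\lambda_0\le1$, and $\beta^+=\mathbf 1$ if and only if $\lambda_1\le1$.

*Proof.* By symmetry we need only treat $\beta^-$. Suppose $\lambda_0\le1$. Take $v$ from Lemma 1(i) and let $x^\varepsilon=\varepsilon v/(1+\varepsilon v)$. Jensen's inequality, used as in the consensus proof of [2], together with (1) gives
$$F(x^\varepsilon)\le\frac{\varepsilon\Gamma Wv}{1+\varepsilon\Gamma Wv}\le x^\varepsilon.$$
Letting $\varepsilon\to0$ shows that $\beta^-=\mathbf 0$.

Suppose $\lambda_0>1$, and take $v$ from Lemma 1(ii). A nonzero supersolution $x$ is everywhere positive, so there is a largest $\varepsilon\in(0,1]$ with $x\ge\varepsilon v$. Then $x\ge F(x)\ge(1+\eta)\varepsilon v$, which forces $\varepsilon=1$. Hence $\beta^-\ge v$, and $\beta^-\ne\mathbf 0$.

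Since $F$ preserves order, $F(\beta^-)\le\beta^-$. It follows that $F(\beta^-)$ is also a nonzero supersolution, so it equals $\beta^-$. ∎

### B. Bounds for the Stochastic Dynamics

We use Lévy's extension of the Borel–Cantelli lemmas [17, Theorem 12.15]. It concerns adapted Bernoulli variables whose conditional means have a divergent sum. For these, the ratio of the partial sums to the partial sums of conditional means tends to 1 almost surely.

**Theorem 1.** For every network, profile and choice of initial settings, almost surely
$$\beta^-\le\liminf_{t\to\infty}\beta(t)\le\limsup_{t\to\infty}\beta(t)\le\beta^+ .$$
In particular, $\beta^-\le\beta^+$.

*Proof.* By (1), $p_i(t)\ge\min(1,\gamma_i)(Wb)_i/t$, so $\bar N_i(t)\to\infty$. Thus almost surely $N_i(t)/\bar N_i(t)\to1$ for all $i$. On this event, let $x=\liminf\beta(t)$. By Fatou's lemma,
$$x_i=\liminf\frac{\bar N_i(t)}t\ge\liminf p_i(t)\ge F_i(x),$$
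so $x$ is a supersolution. If $\lambda_0\le1$, then $x\ge\mathbf 0=\beta^-$. If $\lambda_0>1$, it suffices to show that $x\neq\mathbf 0$.

Take $v$ and $\eta$ from Lemma 1(ii). Choose $T$ so that $N_i(t)\ge\bar N_i(t)/(1+\eta)$ for all $t\ge T$ and all $i$ in the finite support of $v$. Choose $\varepsilon\in(0,1]$ with $\bar N(T)\ge T\varepsilon v$. If $\bar N(t)\ge t\varepsilon v$ for some $t\ge T$, then
$$p(t)\ge F\Big(\frac{\varepsilon v}{1+\eta}\Big)\ge\varepsilon v,$$
and so $\bar N(t+1)\ge(t+1)\varepsilon v$. By induction, $x\ge\varepsilon v$. The upper bound follows by symmetry. ∎

### C. An Energy Inequality for General Networks

The next lemma lets us treat interior and boundary equilibria with one calculation.

**Lemma 2.** Let $x\in\{\beta^-,\beta^+\}$, $X=Wx$ and $Z_i=1+(\gamma_i-1)X_i$. There are positive numbers $r_{ij},s_{ij}$, defined for $i\sim j$, such that
$$X_ir_{ij}+(1-X_i)s_{ij}=1,\tag{2}$$
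$$\sum_jw_{ij}r_{ij}\le1,\qquad\sum_jw_{ij}s_{ij}\le1,\tag{3}$$
$$r_{ij}r_{ji}=\frac{\gamma_i\gamma_j}{Z_iZ_j},\qquad s_{ij}s_{ji}=\frac1{Z_iZ_j}.\tag{4}$$

*Proof.* If $x$ is interior, take $r_{ij}=x_j/X_i$ and $s_{ij}=(1-x_j)/(1-X_i)$. Then (2) and (3) are immediate. The equilibrium equations $x_i=\gamma_iX_i/Z_i$ and $1-x_i=(1-X_i)/Z_i$ give (4).

If $x=\mathbf 0$, then $\beta^-=\mathbf 0$ because $\beta^-\le\beta^+$. Hence $\lambda_0\le1$. Here $Z_i=1$, and we take $r_{ij}=\gamma_iv_j/v_i$ and $s_{ij}=1$, with $v$ from Lemma 1(i).

If $x=\mathbf 1$, then likewise $\lambda_1\le1$, so there is a positive $v$ with $\Gamma^{-1}Wv\le v$. Here $Z_i=\gamma_i$, and we take $r_{ij}=1$ and $s_{ij}=v_j/(\gamma_iv_i)$. ∎

For the rest of this section, write
$$u=\beta^+-\beta^-,\qquad U=Wu,\qquad\kappa_{ij}=\min\{1,\log^2(\gamma_i\gamma_j)\}.$$
Unprimed quantities from Lemma 2 refer to $\beta^+$, and primed ones to $\beta^-$. Subtracting the two equilibrium equations gives
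$$u_i=c_iU_i,\qquad c_i=\frac{\gamma_i}{Z_iZ_i'}.\tag{5}$$
In particular, if $u$ vanishes at one agent, then $u=\mathbf 0$.

**Proposition 2.** For every finitely supported $\xi\ge0$,
$$\sum_{i,j}a_{ij}\kappa_{ij}\,\xi_i\xi_j\,u_iu_j\min(U_i,U_j)\le12\sum_{i,j}a_{ij}u_iu_j(\xi_i-\xi_j)^2.\tag{6}$$

*Proof.* For $i\sim j$ define
$$m_{ij}=\tfrac12\big[(1-X_i)r_{ij}+X_is_{ij}\big]+\tfrac12\big[(1-X_i')r'_{ij}+X_i's'_{ij}\big].$$
By (3), $\sum_jw_{ij}m_{ij}\le1$.

Multiply the first bracket by the primed form of (2), and the second bracket by (2). Dropping the subscripts $ij$, we get
$$2m=\theta_i(rr'+ss')+(1-\theta_i)(rs'+r's),$$
where $\theta_i=X_i(1-X_i')+X_i'(1-X_i)$. Note that $U_i=X_i-X_i'\le\theta_i\le1$.

Let $\sigma_{ij}=\frac12\log\big(r_{ij}r'_{ij}/(s_{ij}s'_{ij})\big)$. Then $rr'+ss'=2\sqrt{rsr's'}\cosh\sigma$ and $rs'+r's\ge2\sqrt{rsr's'}$. Therefore
$$m_{ij}\ge\sqrt{r_{ij}s_{ij}r'_{ij}s'_{ij}}\ \big(1+\tfrac12U_i\sigma_{ij}^2\big).$$

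By (4), the square-root factors for $(i,j)$ and $(j,i)$ have product $c_ic_j$. Also by (4), $\sigma_{ij}+\sigma_{ji}=\log(\gamma_i\gamma_j)$, so one of $\sigma_{ij}^2,\sigma_{ji}^2$ is at least $\kappa_{ij}/4$. Using $\sqrt{1+y}\ge1+y/3$ on $[0,1]$, we obtain
$$\sqrt{\frac{m_{ij}m_{ji}}{c_ic_j}}\ge1+\frac{\kappa_{ij}}{24}\min(U_i,U_j).\tag{7}$$

Now use (5), then the bound $\sum_jw_{ij}m_{ij}\le1$, and then the AM–GM inequality on the terms $(i,j)$ and $(j,i)$:
$$\begin{aligned}
\sum_{i,j}a_{ij}\xi_i^2u_iu_j=\sum_i\deg(i)\frac{\xi_i^2u_i^2}{c_i}
&\ge\sum_{i,j}a_{ij}\xi_i^2u_i^2\frac{m_{ij}}{c_i}\\
&\ge\sum_{i,j}a_{ij}\xi_i\xi_ju_iu_j\sqrt{\frac{m_{ij}m_{ji}}{c_ic_j}}.
\end{aligned}$$
All terms are nonnegative, and the first sum is finite. Since the weights are symmetric, that sum equals
$$\sum_{i,j}a_{ij}\xi_i\xi_ju_iu_j+\tfrac12\sum_{i,j}a_{ij}u_iu_j(\xi_i-\xi_j)^2 .$$
Substituting (7) proves (6). ∎

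The left side of (6) is cubic in $u$ and the right side is quadratic. This difference produces the exponent 6.

**Lemma 3.** Suppose $G$ has bounded geometry and the profile is uniformly unbalanced. There is $C=C(L,K,R,\delta)$ such that every finitely supported $\zeta\in[0,1]^V$ satisfies
$$\sum_i\zeta_i^6u_i^3\le C\,\mathcal E_6(\zeta).$$

*Proof.* All constants depend only on $L,K,R,\delta$. Both $Z_i$ and $Z_i'$ lie between 1 and $\gamma_i$, so $1/K\le c_i\le K$. By (5),
$$U_i\ge u_i/K,\qquad u_j\le Cu_i\quad\text{for }j\sim i.\tag{8}$$
Let $g_i=\max\{|\zeta_j-\zeta_i|:\mathrm{dist}(i,j)\le R\}$. Balls of radius $R$ have bounded size, so $\sum_ig_i^6\le C\mathcal E_6(\zeta)$. Put
$$\Sigma=\sum_i\zeta_i^6u_i^3,\qquad B=\sum_i\zeta_i^4u_i^2g_i^2,$$
and apply (6) with $\xi=\zeta^3$. If $i\sim j$ and $\zeta_i\ge\zeta_j$, then $u_iu_j(\xi_i-\xi_j)^2\le C\zeta_i^4u_i^2g_i^2$. Thus the right side of (6) is at most $CB$.

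Consider an agent $i$ with $\zeta_i>2g_i$. On the ball of radius $R$ around her, $\zeta\ge\zeta_i/2$, and $u\ge u_i/C$ by (8). This ball contains an edge with $\kappa_{jk}\ge\min(1,\delta^2)$. That edge contributes at least $\zeta_i^6u_i^3/C$ to the left side of (6). Each edge is used by boundedly many agents, so these agents contribute at most $CB$ to $\Sigma$.

The agents with $\zeta_i\le2g_i$ contribute at most $4B$, because $u_i\le1$. Hölder's inequality now gives
$$\Sigma\le CB\le C\,\Sigma^{2/3}\Big(\sum_ig_i^6\Big)^{1/3}.$$
Since $\Sigma$ is finite, the claim follows. ∎

**Theorem 2.** Suppose that one of the following holds.

(a) $G$ is recurrent and the profile is unbalanced.

(b) $G$ has bounded geometry and is 6-parabolic, and the profile is uniformly unbalanced.

(c) $G=\mathbb Z^d$, and the profile is drawn from a translation-invariant law under which it is almost surely unbalanced. In this case the conclusions hold for almost every profile.

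Then $\beta^-=\beta^+$. Call this equilibrium $\beta^*$. For all initial settings, $\beta(t)\to\beta^*$ and $p(t)\to\beta^*$ almost surely. Exactly one of the following occurs:

- $\lambda_0\le1$ and $\beta^*=\mathbf 0$;
- $\lambda_1\le1$ and $\beta^*=\mathbf 1$;
- $\lambda_0,\lambda_1>1$ and $\beta^*$ is the unique interior equilibrium.

*Proof.* By Theorem 1, Proposition 1 and the continuity of $F$, it suffices to prove that $u=\mathbf 0$.

(a) Take finitely supported $\xi^n\in[0,1]^V$ with $\xi^n\to\mathbf 1$ and $\mathcal E_2(\xi^n)\to0$. The right side of (6) tends to zero. Hence $u_iu_j\min(U_i,U_j)=0$ on an unbalanced edge, and (5) gives $u=\mathbf 0$.

(b) Lemma 3 gives $u_o^3\le C\mathcal E_6(\zeta)$ whenever $\zeta_o=1$. So $u_o=0$, and therefore $u=\mathbf 0$.

(c) By their definitions, $\beta^\pm$ commute with translations of the profile. They are also measurable functions of it. Indeed, let $e_o$ be the indicator vector of $o$, and iterate $x\mapsto\max(F(x),e_o/k)$ starting from $\mathbf 0$. The iterates increase to the least supersolution with $x_o\ge1/k$, and $\beta^-$ is the infimum of these limits over $k\ge1$. Symmetry handles $\beta^+$.

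The edge variables $Y_{ij}=\kappa_{ij}u_iu_j\min(U_i,U_j)\ge0$ therefore have a translation-invariant law. Let $\xi$ be the indicator of a box of side $n$, and take expectations in (6). For every edge this gives
$$(n-1)n^{d-1}\,\mathbb E[Y_{ij}]\le Cn^{d-1}.$$
So almost surely all the $Y_{ij}$ vanish, and we finish as in (a). ∎

Lemma 3 also gives information about finite networks that is uniform in their size.

**Corollary 1.** Let $G$ be finite, with bounded geometry constant $L$. Let $\gamma$ and $\tilde\gamma$ be uniformly unbalanced with constants $K,R,\delta$, and suppose they agree on a set $S\ni o$. Then their limits satisfy
$$|\beta^*_o-\tilde\beta^*_o|^3\le C(L,K,R,\delta)\,\min\{\mathcal E_6(\zeta):\zeta_o=1,\ \zeta=0\text{ outside }S\}.$$

*Proof.* The vectors $\beta^\pm$ are nondecreasing in the profile. So both limits lie between $x'=\beta^-(\min(\gamma,\tilde\gamma))$ and $x=\beta^+(\max(\gamma,\tilde\gamma))$. Lemma 2 applies to each of $x$ and $x'$ with its own profile.

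The proofs of Proposition 2 and Lemma 3 need (4) only on edges inside the support of the cutoff, and need (5) only at agents in that support. The profiles agree there. Hence Lemma 3 holds for $u=x-x'$ and every $\zeta\in[0,1]^V$ supported in $S$. ∎

For example, consider a box or torus of dimension $d\le5$ and take $\zeta_i=\max\{0,1-\mathrm{dist}(o,i)/\rho\}$. Within the above class of profiles, changing the biases beyond distance $\rho$ moves $\beta_o^*$ by $O(\rho^{(d-6)/3})$, however many agents there are.

## IV. Convergence to Consensus

The process *approaches consensus* if $\beta(t)\to\mathbf 0$ or $\beta(t)\to\mathbf 1$.

**Definition 4.** A profile *obeys the eigenvalue criterion* if the following holds for all initial settings:
$$\mathbb P[\beta(t)\to\mathbf 0]=\mathbb I\{\lambda_0\le1\},\qquad\mathbb P[\beta(t)\to\mathbf 1]=\mathbb I\{\lambda_1\le1\}.$$

This is the conclusion of the consensus theorem of [2], and Theorem 2 establishes it in cases (a)–(c). An unbalanced edge is always necessary. Without one, $\Gamma^{1/2}W\Gamma^{1/2}=W=\Gamma^{-1/2}W\Gamma^{-1/2}$. Then $\lambda_0$ and $\lambda_1$ are both at most 1, and the criterion makes two incompatible predictions.

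We now show that the conditions on the network in (a) and (b) are also necessary.

**Proposition 3.** Let $G$ be transient. There is a profile with $\gamma_o<1$ and $\gamma_i=1$ for $i\ne o$, so that $\lambda_0\le1$, with the following properties.

(i) If $b_i=1/2$ for all $i$, then $\mathbb P[\beta(t)\to\mathbf 0]\le3/5$.

(ii) For some $b\in\{1/4,3/4\}^V$, with positive probability $\beta_o(t)$ does not converge.

*Proof.* Let $g=\sum_{n\ge0}W^ne_o$, where $e_o$ is the indicator vector of $o$. By transience, $0\le g_i\le g_o<\infty$ and $(I-W)g=e_o$. Set $\gamma_o=1-1/(10g_o)$. The row sums of $\Gamma W$ are at most 1, so $\lambda_0\le1$.

Let $P_t=(tI+W)/(t+1)$ and $Q_{\tau,t}=P_{t-1}\cdots P_\tau$, with $Q_{t,t}=I$. Since $0\le\mu-f(\mu,\gamma_o)\le1-\gamma_o$,
$$\mathbb E\beta(t+1)=P_t\,\mathbb E\beta(t)-\frac{\alpha_t}{t+1}e_o,\qquad0\le\alpha_t\le1-\gamma_o .$$
We have $e_o/(\tau+1)=(I-P_\tau)g$, so the following sum telescopes:
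$$\sum_{\tau=1}^{t-1}\frac{Q_{\tau+1,t}\,e_o}{\tau+1}=g-Q_{1,t}\,g\le g.$$
Solving the recursion therefore gives
$$(Q_{1,t}b)_o-\tfrac1{10}\le\mathbb E\beta_o(t)\le(Q_{1,t}b)_o.\tag{9}$$
For $b_i=1/2$, this yields $\mathbb E\beta_o(t)\ge2/5$ for all $t$, which proves (i).

The matrix $Q_{1,t}$ describes a walk that takes a $W$-step at time $\tau$ with probability $1/(\tau+1)$ and otherwise stays put. Its number of steps tends to infinity, so transience gives $Q_{1,t}(o,j)\to0$ for each $j$. We can thus choose inductively times $t_k\to\infty$ and disjoint finite sets $S_k$ with $Q_{1,t_k}(o,S_k)\ge9/10$.

Put $b_i=3/4$ on the sets $S_k$ with $k$ even, and $b_i=1/4$ elsewhere. By (9), $\mathbb E\beta_o(t_k)\ge3/5$ for even $k$ and $\mathbb E\beta_o(t_k)\le3/10$ for odd $k$. Almost sure convergence would make these expectations converge, so (ii) follows. ∎

For uniformly unbalanced profiles, we first construct a positive subsolution in a case where $\lambda_0\le1$. We then show that the process stays above a multiple of it.

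**Lemma 4.** Suppose $G$ has bounded geometry and is not 6-parabolic. There are a uniformly unbalanced profile with $\lambda_0\le1$ and a vector $x\in(0,1/2]^V$ such that
$$\sum_ix_i^3<\infty,\qquad F(\varepsilon x)\ge\varepsilon x\quad\text{for all }\varepsilon\in[0,1].$$

*Proof.* The network is necessarily infinite.

*Step 1: a summable weight.* By hypothesis, $|\xi_o|\le C\mathcal E_6(\xi)^{1/6}$ for all finitely supported $\xi$. The Hahn–Banach theorem and the duality of $\ell^6$ with $\ell^{6/5}$ give numbers $J_{ij}$, for $i\sim j$, such that for all these $\xi$
$$\xi_o=\sum_{i,j}a_{ij}J_{ij}(\xi_i-\xi_j),\qquad\sum_{i,j}a_{ij}|J_{ij}|^{6/5}<\infty.\tag{10}$$
Define
$$h_k=\max_{j\sim k}\big(|J_{jk}|+|J_{kj}|\big)^{2/5},\qquad\tilde v_i=\sup_kh_k(2L)^{-\mathrm{dist}(i,k)}.$$
Then $h\in\ell^3$ and $h\ne\mathbf 0$. The vector $\tilde v$ is positive and dominates $h$, and its values at neighbors differ by a factor of at most $2L$. Also
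$$\sum_i\tilde v_i^3\le\sum_kh_k^3\sum_{n\ge0}L^n(2L)^{-3n}<\infty.$$

*Step 2: the profile.* Let $D$ be a maximal set of agents at pairwise distance at least 3. Obtain $v$ from $\tilde v$ by multiplying its values on $D$ by a small constant $\varepsilon_0$. Then rescale $v$ so that $v\le1/2$, and set $\gamma_i=v_i/(Wv)_i$.

Since $\Gamma Wv=v$ and $v$ is positive, $\lambda_0\le1$. The values of $v$ at neighbors have bounded ratio, so the biases are bounded above and away from zero.

For $i\in D$, choose $i\sim j\sim k$ with $\mathrm{dist}(i,k)=2$. Then $j,k\notin D$, and
$$\gamma_i\gamma_j\le\frac{v_i}{w_{ij}v_j}\cdot\frac{v_j}{w_{jk}v_k}\le\varepsilon_0L^6(2L)^2\le\frac12$$
for small $\varepsilon_0$. Every agent is within distance 2 of $D$. So the profile is uniformly unbalanced, with $R=3$.

*Step 3: a transient reweighting.* On every edge, $v_iv_j\ge c|J_{ij}|^{4/5}$ for a constant $c>0$. By (10) and the Cauchy–Schwarz inequality,
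$$\xi_o^2\le C\sum_{i,j}a_{ij}v_iv_j(\xi_i-\xi_j)^2 .$$
The network with weights $a_{ij}v_iv_j$ is therefore transient. Its transition matrix $\hat W$ has entries $\hat w_{ij}=\gamma_iw_{ij}v_j/v_i$, and its degrees $\hat\pi_i$ satisfy $\hat\pi_i\le Cv_i^2$.

Let $\hat G=\sum_{n\ge0}\hat W^n$ and $\varphi=\hat Gv$. Reversibility gives $\hat\pi_i\hat G(i,j)=\hat\pi_j\hat G(j,i)\le\hat\pi_j\hat G(i,i)$. Hence
$$0\le\varphi_i\le\frac{C\,\hat G(i,i)}{\hat\pi_i}\sum_jv_j^3<\infty,\qquad\hat W\varphi=\varphi-v .$$

*Step 4: the subsolution.* Put $x_i=v_ie^{-\varphi_i}$, so that $0<x\le v$. By Jensen's inequality,
$$(\Gamma Wx)_i=v_i\sum_j\hat w_{ij}e^{-\varphi_j}\ge v_ie^{-\varphi_i+v_i}\ge(1+v_i)x_i .$$
For $\varepsilon\in[0,1]$, the denominator of $F_i(\varepsilon x)$ is at most $1+\gamma_i(Wv)_i=1+v_i$. Thus $F_i(\varepsilon x)\ge\varepsilon x_i$. ∎

This subsolution has infinite support, so the argument of Theorem 1 needs a concentration bound that is uniform over agents.

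**Lemma 5.** Suppose $G$ is infinite with bounded geometry, $\inf_i\gamma_i>0$ and $\inf_ib_i>0$. Then for all sufficiently large $t$,
$$\sup_i\ \mathbb P\big[N_i(t)<(1-\log^{-2}t)\,\bar N_i(t)\big]\le t^{-5}.$$

*Proof.* For finite $S$, write $N_S$ and $\bar N_S$ for the sums over $S$. A Bernoulli variable $\psi$ with mean $p$ satisfies $\mathbb Ee^{\varepsilon(p-\psi)}\le e^{\varepsilon^2p/2}$ for $\varepsilon\ge0$. By conditional independence, $\exp\big(\varepsilon(\bar N_S-N_S)-\varepsilon^2\bar N_S/2\big)$ is a supermartingale, and its initial value is at most 1. Markov's inequality gives
$$\mathbb P\big[\bar N_S(t)\ge y,\ N_S(t)\le(1-\varepsilon)\bar N_S(t)\big]\le e^{-\varepsilon^2y/2}.\tag{11}$$

All constants below are independent of $i$ and $t$. By (1), there are $c_0,c_1>0$ with
$$p_j(\tau)\ge c_0N_k(\tau)/\tau\ge c_1/\tau\qquad\text{whenever }j\sim k.\tag{12}$$
Fix an integer $n\ge150/c_1$ and let $M=n+4$. Choose a self-avoiding path $i=i_0,i_1,\dots,i_M$. Define the times $t_\ell=\lfloor t^{(M+\ell)/(2M)}\rfloor$ for $0\le\ell\le M$.

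Let $S=\{i_5,\dots,i_M\}$. For large $t$, (12) gives $\bar N_S(t_0)\ge nc_1\log t_0\ge50\log t$. Apply (11) with $\varepsilon=1/2$. Except with probability $t^{-6}$, some $i_m\in S$ then has $N_{i_m}(t_0)\ge(25/n)\log t$.

We pass this bound along the path. If $j\sim k$ and $N_k(t_\ell)\ge c\log^{\ell+1}t$, then summing (12) over $t_\ell\le\tau<t_{\ell+1}$ gives
$$\bar N_j(t_{\ell+1})\ge c'\log^{\ell+2}t .$$
By (11), we then have $N_j(t_{\ell+1})\ge(c'/2)\log^{\ell+2}t$, outside an event of probability at most $\exp(-c'\log^2t/8)$.

The path from $i_m$ to $i$ takes $m\ge5$ such steps. A union bound over $m$ and $\ell$ shows that $\bar N_i(t)\ge c''\log^6t$, except with probability $2t^{-6}$. Finally, apply (11) with $S=\{i\}$, $y=c''\log^6t$ and $\varepsilon=\log^{-2}t$. ∎

**Proposition 4.** Suppose $G$ has bounded geometry and is not 6-parabolic. There is a uniformly unbalanced profile with $\lambda_0\le1$ such that, for all initial settings with $\inf_ib_i>0$, almost surely
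$$\liminf_{t\to\infty}\beta_i(t)>0\quad\text{for every }i.$$

*Proof.* Take the profile and the vector $x$ from Lemma 4. Let $b_*=\inf_ib_i$, $\eta_t=\log^{-2}t$ and $V_t=\{i:x_i\ge1/t\}$. Since $x\in\ell^3$, we have $|V_t|\le Ct^3$. By Lemma 5 and the Borel–Cantelli lemma, there is almost surely a time $T\ge3$ such that
$$N_i(t)\ge(1-\eta_t)\bar N_i(t)\qquad\text{for all }t\ge T,\ i\in V_t .$$

Set $\varepsilon_T=b_*/T$ and $\varepsilon_{t+1}=\varepsilon_t\big(1-\eta_t/(t+1)\big)$. We claim that $\bar N(t)\ge t\varepsilon_tx$ for all $t\ge T$. This holds at time $T$, because $\bar N_i(T)\ge b_*$.

Suppose it holds at time $t$. For $i\in V_t$, we get $\beta_i(t)\ge(1-\eta_t)\varepsilon_tx_i$. For $i\notin V_t$, we have $\beta_i(t)\ge b_*/t\ge\varepsilon_tx_i$. Hence
$$\beta(t)\ge(1-\eta_t)\varepsilon_tx.\tag{13}$$
Lemma 4 now gives $p(t)\ge(1-\eta_t)\varepsilon_tx$, and so $\bar N(t+1)\ge(t+1)\varepsilon_{t+1}x$. This proves the claim, and (13) holds for all $t\ge T$.

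Since $\sum_t\eta_t/(t+1)<\infty$, the sequence $\varepsilon_t$ has a positive limit. The result follows from (13). ∎

**Theorem 3.** Let $G$ be a connected undirected network, finite or countably infinite, with finite weighted degrees.

(a) The following are equivalent.

1. $G$ is recurrent.
2. For every unbalanced profile and all initial settings, $\beta(t)$ converges almost surely.
3. Every unbalanced profile obeys the eigenvalue criterion.

(b) If $G$ has bounded geometry, the following are equivalent.

1. $G$ is 6-parabolic.
2. Every uniformly unbalanced profile obeys the eigenvalue criterion.

Under the conditions of either part, for each profile in that part, $\beta(t)$ converges almost surely to a deterministic equilibrium that does not depend on the initial settings.

*Proof.* Theorem 2 gives the implications from condition 1 in each part, as well as the last sentence. The profile in Proposition 3 is unbalanced, since $o$ has a neighbor other than herself. So that proposition gives both converses in (a). Proposition 4 gives the converse in (b). ∎

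On $\mathbb Z^d$, the criterion thus holds for all unbalanced profiles exactly when $d\le2$, and for all uniformly unbalanced profiles exactly when $d\le6$. By Theorem 2(c), the unbalanced profiles that violate it are invisible to every translation-invariant law.

As an example, let the biases on $\mathbb Z^d$ be i.i.d., with each belief having positive probability. For some $\varepsilon>0$ there are almost surely arbitrarily large boxes $S$ on which $\gamma_i\ge1+\varepsilon$. Since $\lambda_{\max}(W_S)\to1$ as the boxes grow, $\lambda_0>1$. Likewise $\lambda_1>1$. In every dimension, the process therefore converges to a unique interior equilibrium, however small the minority is. By contrast, on the complete graph a sufficiently large majority forces consensus [1].

## V. Conclusion

We have identified the undirected networks on which the eigenvalue criterion for consensus is valid. They are the recurrent networks if all unbalanced biases are allowed. Among networks of bounded geometry, they are the 6-parabolic ones if the biases are uniformly unbalanced. In both cases the process has a single deterministic limit.

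Two questions remain open. On networks that are not 6-parabolic, we have shown that the criterion fails for some uniformly unbalanced profile, but not that convergence itself can fail for such a profile. More generally, we do not know whether $\beta^-\ne\beta^+$ always permits initial settings from which the process does not converge.
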